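\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\depth}{\operatorname{depth}}
\DeclareMathOperator*{\opt}{opt}
\newcommand{\Qry}{\mathsf{Query}}
\newcommand{\Wrk}{\mathsf{Work}}
\newcommand{\Chk}{\mathsf{Check}}
\newcommand{\Clr}{\mathsf{Clear}}

\title{The Optimal Exponent in Active Simple Hypothesis Testing is PSPACE-Complete to Approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that approximating the optimal error exponent of Active Simple Hypothesis Testing (ASHT) within any fixed factor between $1$ and $7/6$ is PSPACE-complete, already for binary observations. The exponent is the value of a Hamilton-Jacobi Partial Differential Equation (PDE), and recent work has sought to replace this PDE by explicit max-min bounds, including Hopf bounds optimized over convex functions. Such bounds determine the exponent within a factor of two. Our result implies that no formula with a bounded number of maxima and minima can reduce this factor below $7/6$, unless the polynomial hierarchy equals PSPACE. The same barrier applies to controllers that can solve all such formulas for free. We also prove, with no complexity assumption, that the standard multi-stage upper bounds can be loose by a factor arbitrarily close to $7/6$ after polynomially many stages.
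\end{abstract}

\section{Introduction}
In Active Simple Hypothesis Testing (ASHT), one of $m$ known channels is in use and a controller must find out which. It has $T$ samples, and may pick the input for each one after seeing the earlier outputs. The smallest error probability it can guarantee decays like $2^{-e^{*}T}$. For $m=2$ the exponent $e^{*}$ is a Chernoff information \cite{hayashi}. For general $m$ it is known only as the limit of a sequence of games \cite{kth}, or equivalently through a Partial Differential Equation (PDE) in $m$ variables \cite{vijayan}.

Much of the work on this problem looks for a simpler description, in the form of an optimization problem with a few maxima and minima \cite{nav,kth,vijayan,mv}. Mandal and Vijayan \cite{mv} obtain a large family of such bounds by splitting the initial datum of the PDE into convex and concave parts, and ask which splitting is best. There is good reason to hope that formulas of this kind can be made nearly tight. As $T\to\infty$ the controller can divide its budget in arbitrary proportions and try every action at negligible cost, so the discrete structure that makes adaptive search hard seems to disappear. Indeed, a single min-max formula is always within a factor of two of $e^{*}$ \cite{kjh}.

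In this work we show that this hope fails, under a standard complexity assumption. Approximating $e^{*}$ within a factor above $2$ is a problem in coNP, while approximating it within a factor below $7/6$ is PSPACE-complete (Theorem~\ref{thm:main}). NP-hardness would only say that a good formula is hard to evaluate. PSPACE-hardness says that, unless the polynomial hierarchy collapses, no formula with boundedly many alternations is that accurate (Corollary~\ref{cor:formula}). In this sense the unbounded alternation between controller and nature in the PDE cannot be removed, even at the cost of a $16\%$ error in the exponent.

\section{Problem Formulation}
A \emph{model} $\cH$ consists of $m\ge2$ hypotheses, $K$ actions and a finite alphabet $\mathcal{Y}$. Under hypothesis $i$, action $a$ returns an independent sample from a distribution $P^i_a$ with full support. The model is \emph{binary} if $\mathcal{Y}=\{0,1\}$. It is given as an explicit table of rational probabilities, of bit length $|\cH|$. Logarithms are in base two, and $x_{(2)}$ is the second smallest coordinate of a vector $x$.

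A policy $\pi_T$ plays $T$ actions, each chosen from the past observations and possibly at random, and then names a hypothesis $\hat i_T$.

\begin{defn}
The \textbf{minimax error} and the \textbf{optimal exponent} of $\cH$ are
\begin{align*}
P^{*}_T&=\inf_{\pi_T}\max_i P_{i,\pi_T}(\hat i_T\ne i),\\
e^{*}(\cH)&=\liminf_{T\to\infty}-\tfrac1T\log P^{*}_T .
\end{align*}
\end{defn}

\begin{defn}
Fix $\gamma>1$. The input to the problem $\Gap(\gamma)$ is a model $\cH$ and a rational $E>0$ whose numerator and denominator are written in unary. The task is to accept if $e^{*}(\cH)\ge\gamma E$ and to reject if $e^{*}(\cH)\le E$.
\end{defn}

\begin{defn}\label{def:formula}
A \textbf{max-min formula} is a function
\[
\Phi(\cH)=\opt_{u_1}\cdots\opt_{u_r}\ \Psi(\cH,u_1,\dots,u_r).
\]
Here $r$ does not depend on $\cH$, each $\opt$ is a maximum or a minimum, and each $u_j$ ranges over a unit cube of dimension $\operatorname{poly}(|\cH|)$. The function $\Psi$ must be computable within $2^{-t}$, from the leading bits of its arguments, in time $\operatorname{poly}(|\cH|,t)$.
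\end{defn}

Simplices are images of cubes under polynomial maps. Definition~\ref{def:formula} therefore covers expressions in divergences and log-moment generating functions that are optimized over polynomially many distributions on alphabets of polynomial size. No convexity is required, and $\Phi$ itself may be NP-hard to evaluate. Our goal is to find the complexity of $\Gap(\gamma)$, and from it a limit on the accuracy of max-min formulas.

\section{Related Work}
\cite{nav} gave general bounds on $e^{*}$ and left its characterization open. \cite{kth} introduced upper bounds $R^{go}_B\le R^{go}_1$ and proved that they converge to $e^{*}$ as $B\to\infty$. In the form given by \cite{vijayan},
\begin{equation}\label{eq:rgo}
\begin{aligned}
R^{go}_B&=\min_{Q_1}\max_{w_1}\cdots\min_{Q_B}\max_{w_B}\ x_{(2)},\\
x_i&=\frac1B\sum_{l=1}^{B}\sum_a w_l(a)\,D(Q_{l,a}\|P^i_a),
\end{aligned}
\end{equation}
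where $w_l\in\Delta_K$ and each $Q_{l,a}$ is a distribution on $\mathcal{Y}$. \cite{kjh} showed, in the setting of best arm identification, that half of $R^{go}_1$ is achievable.

\cite{vijayan} proved that $e^{*}=V(0,1)$, where $V$ is the viscosity solution of
\begin{equation}\label{eq:pde}
\partial_tV=G(\nabla V),\qquad V(x,0)=x_{(2)} .
\end{equation}
Here $G=\max_aG_a$ is the negative of the Hamiltonian of \cite{mv}, and
\begin{equation}\label{eq:G}
G_a(p)=\min_Q\sum_ip_iD(Q\|P^i_a).
\end{equation}
That paper also derived Hopf and approachability bounds, and asked for a tractable optimal policy. \cite{mv} applied the estimates of Abgrall \cite{abgrall} to \eqref{eq:pde}, obtained bounds indexed by an arbitrary convex function, and conjectured that they improve on the earlier ones.

Several hardness results are known at a finite horizon. They cover optimal decision trees \cite{hr}, partially observed Markov decision processes \cite{pt}, adaptive stochastic optimization \cite{gk} and bandit learning \cite{brukhim}. In these problems a single action is a scarce resource, or a changing state dictates the order of play. Neither holds for the exponent of a memoryless model. We know of no earlier PSPACE-hardness result for this exponent.

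Our reduction passes through the depth of resolution proofs \cite{urquhart}, whose exact computation is PSPACE-complete \cite{chan}. The formula in Lemma~\ref{lem:depth} follows the pointer constructions of proof complexity, in particular \cite{am}. The proof of Lemma~\ref{lem:rate} adapts the extremal shift method of \cite{ks}. The main new step is the construction in Section~\ref{sec:gadget}.

\section{Preliminaries}
By \eqref{eq:G}, the function $G$ is positively homogeneous and nondecreasing in each coordinate. For $p\in\Delta_m$ the minimizer in \eqref{eq:G} is $Q_{a,p}(y)\propto\prod_iP^i_a(y)^{p_i}$, and its normalizing constant is $2^{-G_a(p)}\le1$. Put
\[
\sigma_i(a,p,y)=\log\frac{Q_{a,p}(y)}{P^i_a(y)},\qquad
\beta=\max_{i,a,y}\log\frac1{P^i_a(y)}.
\]
Since $2^{-\beta}\le Q_{a,p}(y)\le1$, we have for every $y$ that
\begin{equation}\label{eq:tilt}
p\cdot\sigma(a,p,y)=G_a(p),\qquad\|\sigma(a,p,y)\|_\infty\le\beta .
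\end{equation}

If the datum in \eqref{eq:pde} is replaced by a concave or a convex function, the solution is given by the \emph{Hopf formula} \cite{be}. We call its value at $(0,1)$ the \emph{Hopf value} of the datum. It is monotone in the datum. For a polytope $\mathcal{K}$, the Hopf value of $\min_{p\in\mathcal{K}}p\cdot x$ is $\min_{\mathcal{K}}G$, and that of $\max_{p\in\mathcal{K}}p\cdot x$ is $\max_{\mathcal{K}}G$. By the comparison principle, concave minorants of $x_{(2)}$ give lower bounds on $e^{*}$ and convex majorants give upper bounds. All the Abgrall bounds of \cite{mv} arise in this way.

We also need the finite horizon problem. Let $\ell_i(a,y)=-\log P^i_a(y)$, let $f_0(x)=2^{-x_{(2)}}$, and let
\begin{equation}\label{eq:dp}
f_{n+1}(x)=\min_a\sum_yf_n\bigl(x+\ell(a,y)\bigr).
\end{equation}
Thus $f_T(0)$ is the minimum, over deterministic policies, of the sum over all observation sequences of the second largest likelihood. Under the maximum likelihood decision, each error probability is at most this sum. Under any decision, the $m$ error probabilities add up to at least this sum. Conditioning on the random bits of a policy, we obtain
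\begin{equation}\label{eq:sandwich}
P^{*}_T\le f_T(0)\le mP^{*}_T .
\end{equation}
Hence $e^{*}=\liminf_Tv_T$, where $v_T=-\frac1T\log f_T(0)$.

We write PH for the polynomial hierarchy and use two standard results.

\begin{fact}[{\cite[Theorem 2.2]{cbl}}]\label{fact:hedge}
There is a rule that chooses $p_j\in\Delta_m$ from $u_1,\dots,u_{j-1}$ so that, for all $u_1,\dots,u_n\in[-2\beta,2\beta]^m$,
\[
\min_i\sum_ju_{j,i}\ge\sum_jp_j\cdot u_j-\beta\sqrt{8n\ln m}.
\]
\end{fact}

\begin{fact}[\cite{sm}]\label{fact:qbf}
It is PSPACE-complete to decide whether $\forall x_1\exists y_1\cdots\forall x_n\exists y_n\,\psi$ is false, where $\psi$ is a Boolean formula in conjunctive normal form (CNF).
\end{fact}

\section{The complexity of the solution of~\eqref{eq:pde}}

\begin{theorem}\label{thm:main}
For $1<\gamma<7/6$, the problem $\Gap(\gamma)$ is PSPACE-complete, and it remains so on binary models. For $\gamma>2$ it is in coNP.
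\end{theorem}

We prove the two membership claims first, and then hardness.

\subsection{The best Hopf bounds}
Let $e_1,\dots,e_m$ be the standard basis. Define
\begin{align*}
\Lambda&=\min\bigl\{G(p):p\in\conv\{\tfrac12(e_i+e_j)\}_{i<j}\bigr\},\\
L&=\max_{(p^{ij})}\ \min\bigl\{G(p):p\in\conv\{p^{ij}\}_{i<j}\bigr\},\\
U&=\min_{(q^{i})}\ \max\bigl\{G(p):p\in\conv\{q^i\}_i\bigr\}.
\end{align*}
Here $p^{ij}$ ranges over the segment $[e_i,e_j]$, and $q^i$ ranges over the face of $\Delta_m$ opposite to $e_i$. All three are max-min formulas. The next result is elementary. It is close to the bounds of \cite{vijayan}, and its factor of two is that of \cite{kjh}.

\begin{proposition}\label{prop:hopf}
The largest Hopf value of a concave minorant of $x_{(2)}$ is $L$. The smallest Hopf value of a convex majorant is $U$. Moreover,
\[
\Lambda\le L\le e^{*}\le U=R^{go}_1\le2\Lambda .
\]
\end{proposition}
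\begin{proof}
We have
\[
x_{(2)}=\min_{i<j}\max(x_i,x_j)=\max_i\min_{j\ne i}x_j .
\]
Let $\xi\le x_{(2)}$ be concave. By separation, some affine function lies between $\xi$ and $\max(x_i,x_j)$. Its slope $p^{ij}$ lies in $[e_i,e_j]$ and its constant term is at most zero. So $\xi(x)\le\min_{i<j}p^{ij}\cdot x\le x_{(2)}$, which proves the first claim. In the same way, every convex majorant dominates a majorant of the form $\max_iq^i\cdot x$. This proves the second claim, and $\Lambda\le L\le e^{*}\le U$ follows.

Let $p$ attain $\Lambda$. Its coordinates are at most $1/2$, so $q^i=(p-p_ie_i)/(1-p_i)\le2p$ for all $i$. Monotonicity gives $U\le G(2p)=2\Lambda$.

Finally, take $B=1$ and fix $Q$ in \eqref{eq:rgo}. The minimax theorem, applied to $w$ and $q^i$ for each $i$, gives
\[
\max_wx_{(2)}=\min_{(q^i)}\max_a\max_{p\in\conv\{q^i\}}\sum_jp_jD(Q_a\|P^j_a).
\]
Now minimize over each $Q_a$ separately. The sum is convex in $Q_a$ and linear in $p$, so this minimum commutes with the maximum over $p$. The result is $U$.
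\end{proof}

\begin{remark}
Since $R^{go}_B\le R^{go}_1=U$, no choice of convex function makes the Abgrall upper bounds of \cite{mv} better than those of \cite{kth}. This part of the conjecture in \cite{mv} is false.
\end{remark}

\subsection{A polynomial horizon suffices}

\begin{lemma}\label{lem:rate}
For every $n\ge1$, $\ |v_n-e^{*}|\le\beta\sqrt{8\ln m/n}$.
\end{lemma}
\begin{proof}
Adding $t$ to all coordinates of $x$ multiplies $f_k(x)$ by $2^{-t}$. So for every $p\in\Delta_m$,
\[
f_{k+1}(x)=\min_a\sum_yQ_{a,p}(y)\,f_k\bigl(x+\sigma(a,p,y)\bigr).
\]
By \eqref{eq:tilt}, for any $k$, $x$ and $p$ there are increments $\sigma=\sigma(a,p,y)$ of each of the following types.
\begin{enumerate}
\item[(i)] $p\cdot\sigma=G(p)$ and $f_k(x+\sigma)\ge f_{k+1}(x)$. Take $a$ to maximize $G_a(p)$, and $y$ to maximize $f_k$.
\item[(ii)] $p\cdot\sigma\le G(p)$ and $f_k(x+\sigma)\le f_{k+1}(x)$. Take $a$ to attain the minimum above, and $y$ to minimize $f_k$.
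\end{enumerate}
Let $T,T'$ be multiples of $n$. Starting from the origin, move $x$ by $T$ steps of type (i) and $x'$ by $T'$ steps of type (ii), with $k$ counting the steps that remain. At the end, $x_{(2)}\le Tv_T$ and $x'_{(2)}\ge T'v_{T'}$.

Divide both walks into $n$ equal blocks, and use the same vector $p_j$ throughout block $j$ of both. Let $u_j$ be the mean increment of $x$ in that block minus the mean increment of $x'$. Then $p_j\cdot u_j\ge0$. If the $p_j$ are chosen by Fact~\ref{fact:hedge}, every coordinate of $x/T-x'/T'=\frac1n\sum_ju_j$ is at least $-\epsilon$, where $\epsilon=\beta\sqrt{8\ln m/n}$. Hence $v_T\ge v_{T'}-\epsilon$.

By symmetry, $|v_T-v_n|\le\epsilon$ for all multiples $T$ of $n$. As $P^{*}_T$ is nonincreasing, the lower limit of $v_T$ along these multiples is $e^{*}$.
\end{proof}

\subsection{A hard query game}
Let $F$ be a CNF. A player asks for the values of variables one at a time, and an adversary answers. The game ends when the answers falsify a clause. Let $\depth(F)$ be the least number of questions with which the player can force this, with $\depth(F)=\infty$ if $F$ is satisfiable. The \emph{width} of $F$ is the largest number of variables in a clause.

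\begin{lemma}\label{lem:depth}
Fix an integer $M\ge1$. Given $d$ in unary and a CNF $F$ of width at most $d$, it is PSPACE-hard to distinguish $\depth(F)\le d$ from $\depth(F)>Md$.
\end{lemma}
\begin{proof}
Take a sentence as in Fact~\ref{fact:qbf}, viewed as a game between $\forall$ and $\exists$. Let $r$ be least such that $2^r\ge Mn(2n+r)$, and put $d=n(2n+r)$.

The variables of $F$ describe a graph with levels $0,\dots,n$ and $2^r$ nodes per level. A node on level $j$ has a \emph{label} of $2j$ bits. If $j<n$, it also has, for each $x\in\{0,1\}$, an $r$-bit \emph{pointer} to a node on level $j+1$. The clauses state two conditions.
\begin{itemize}
\item If the $x$-pointer of $v$ equals $v'$, then the label of $v'$ begins with the label of $v$ followed by $x$. Written bit by bit, this gives clauses of width at most $r+2$.
\item Every label on level $n$ satisfies $\psi$.
\end{itemize}
The formula has polynomial size and width at most $d$.

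Suppose the sentence is false. The player starts at a node on level $0$. At each node it takes the move $x$ prescribed by a winning strategy for $\forall$, reads the $x$-pointer, and reads the label of its target. Either the first condition fails on the way, or the last label falsifies $\psi$. This takes at most $d$ questions.

Suppose the sentence is true. Call a label \emph{good} if $\exists$ wins from that position. When the player first asks about the label or a pointer of an unlabelled node, the adversary gives the node any good label. When the player first asks for a bit of the $x$-pointer of $v$, the adversary directs that pointer to an unlabelled node. It gives this node a good label that extends the label of $v$ followed by $x$. Each question labels at most one node per level, so this is possible for $2^r\ge Md$ questions. The assigned values never falsify a clause.
\end{proof}

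\subsection{From queries to exponents}\label{sec:gadget}
We specify binary models through \emph{charges}. Each action $a$ has two vectors $c^0_a,c^1_a\in\mathbb{Z}_{\ge0}^m$ with disjoint supports, and we say that outcome $y$ charges $c^y_{a,i}$ to hypothesis $i$. Fix an integer $\lambda\ge1$. If $c^y_{a,i}>0$, set $P^i_a(y)=2^{-\lambda c^y_{a,i}-1}$ and give the other outcome the remaining mass. If neither outcome charges $i$, let $P^i_a$ be uniform. In all cases
\begin{equation}\label{eq:charge}
2^{-\lambda c^y_{a,i}-1}\le P^i_a(y)\le2^{-\lambda c^y_{a,i}} .
\end{equation}

In the \emph{charge game}, the controller plays $T$ actions and nature picks each outcome. Let $X$ be the vector of total charges, and let $W_T$ be the largest value of $X_{(2)}$ that a deterministic controller can guarantee. By \eqref{eq:charge}, the second largest likelihood of an outcome sequence lies between $2^{-\lambda X_{(2)}-T}$ and $2^{-\lambda X_{(2)}}$. There are $2^T$ sequences, so
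\begin{equation}\label{eq:transfer}
|v_T-\lambda W_T/T|\le1 .
\end{equation}

Fix $\delta$ such that $1/\delta\ge2$ is an integer, and put
\[
\lambda=1/\delta,\qquad s=2/\delta^2,\qquad M=4s/\delta^2 .
\]
Given $d$ and a CNF $F$ of width at most $d$, we build a model $\cH(F,d)$.

\emph{Hypotheses.} Identify the clauses $C$ with distinct vectors in $\mathbb{F}_2^{\,g}$, with $g$ as small as possible. For $h\in\mathbb{F}_2^{\,g}$ let $h(C)$ be the inner product. A \emph{ticket} is a triple $(\rho,h,b)$, where $\rho$ assigns values to at most $s$ variables of $F$, $h\in\mathbb{F}_2^{\,g}$ and $b\in\mathbb{F}_2$. The two tickets with the same $(\rho,h)$ form a \emph{pair}. The hypotheses are the set $\cT$ of tickets and five more, named
\[
\mathsf{o},\quad\mathsf{k},\quad\mathsf{u},\quad\mathsf{z}_1,\quad\mathsf{z}_2 .
\]
Write $Z=\{\mathsf{z}_1,\mathsf{z}_2\}$ and $O=\{\mathsf{o}\}\cup\cT$. Say that $\rho$ \emph{satisfies} $C$ if it makes a literal of $C$ true. For $b\in\mathbb{F}_2$ let
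\[
S^b_C=\{(\rho,h,h(C)+b):\rho\text{ does not satisfy }C\}.
\]

\emph{Actions.} Put $q=d/\delta$ and $N=m/\delta$. For sets $S,R$ of hypotheses, let $[S\mid R]$ be the action whose outcome $0$ charges $1$ to each member of $S\setminus R$, and whose outcome $1$ charges $N$ to each member of $R$. The model has four kinds of actions.
\begin{itemize}
\item $\Qry(v)$, for each variable $v$. Outcome $y$ charges $q$ to every ticket with $\rho(v)=1-y$.
\item $\Wrk(C)=[\{\mathsf{k},\mathsf{u}\}\cup S^0_C\mid Z]$, for each clause $C$.
\item $\Chk(C,R)=[Z\cup S^1_C\mid R]$, for each clause $C$ and each $R$ that is either $\{\mathsf{o}\}$ or a pair.
\item $\Clr(S,i)=[S\mid\{i\}]$, for $S\in\{\{\mathsf{u}\},Z,O\}$ and each hypothesis $i$.
\end{itemize}
For fixed $\delta$, the table of $\cH(F,d)$ can be written in polynomial time.

The idea is as follows. The controller must charge all hypotheses but one up to a level $c$. If it has found a falsified clause $C$, then $\Wrk(C)$ disposes of one ticket in every remaining pair. If it has not, it must spread its work over many clauses, and then some pair has two half-charged tickets. Nature can shield any one pair from the $\Chk$ actions. The controller would like to play $\Chk$ first, to make nature commit to a pair. The hypotheses $\mathsf{k}$ and $\mathsf{o}$ penalize this order of play.

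\begin{lemma}\label{lem:yes}
If $\depth(F)\le d$, then $W_T\ge c$ for every integer $c\ge1$ and every $T\ge(2+3\delta)c+2d+m$.
\end{lemma}
\begin{proof}
Call a hypothesis \emph{dead} once its total charge reaches $c$, and \emph{alive} before that. We give a strategy that stops as soon as at most one hypothesis is alive. Any remaining plays are arbitrary.

We use a subroutine to \emph{clear} a set $S\in\{\{\mathsf{u}\},Z,O\}$. While $S$ has an alive member, play $\Clr(S,i)$ with an alive $i$. Choose $i$ outside $S$ if possible, and change it only when it dies. Suppose all members of $S$ start with charge at least $t$. An alive member of $S\setminus\{i\}$ has been charged by every outcome $0$ of the subroutine. If $i\in S$, everything outside $S$ is dead. So after at most $c-t$ zeros, either $S$ is dead or the strategy has stopped.

\emph{Step 1.} Follow an optimal strategy in the query game. To ask for $v$, play $\Qry(v)$ exactly $2\lceil c/q\rceil$ times and take a most frequent outcome $y$ as the answer. This kills every ticket with $\rho(v)=1-y$. After at most $d$ questions, some clause $C$ is falsified. Every ticket whose $\rho$ satisfies $C$ is then dead, so all alive tickets lie in $S^0_C\cup S^1_C$.

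\emph{Step 2.} Play $\Wrk(C)$ until it has returned $c$ zeros or $Z$ is dead.

\emph{Step 3a.} Suppose $Z$ died after $t<c$ zeros. Clear $\{\mathsf{u}\}$, using at most $c-t$ zeros. Then clear $O$, using at most $c$ zeros. If the strategy has not stopped earlier, only $\mathsf{k}$ can now be alive.

\emph{Step 3b.} Otherwise $\mathsf{k}$, $\mathsf{u}$ and $S^0_C$ are dead, so every pair has at most one alive ticket. Play $\Chk(C,R)$, with $R=\{\mathsf{o}\}$ while $\mathsf{o}$ is alive. After that, let $R$ be a pair with an alive ticket, and change $R$ only when this ticket dies. Every alive hypothesis outside $R$ lies in $Z\cup S^1_C$ and has been charged by every zero of this step. So after $c$ zeros at most one hypothesis is alive. If no choice of $R$ is left after $t<c$ zeros, then only $Z$ is alive, and we clear it with at most $c-t$ zeros.

Step 1 takes at most $2\delta c+2d$ plays. Steps 2 and 3 contain at most $2c$ zeros. Each outcome $1$ in these steps charges $N$ to an alive hypothesis, so there are at most $m\lceil c/N\rceil\le\delta c+m$ of them.
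\end{proof}

\begin{lemma}\label{lem:no}
If $\depth(F)>Md$, then $W_T\le(1+2\delta)c$ whenever $c$ is a positive multiple of $3$ and $T=7c/3$.
\end{lemma}
\begin{proof}
We give a strategy for nature. It consults an adversary for $F$ that can answer $Md$ questions without falsifying a clause. To \emph{settle} a variable is to ask this adversary for its value.

Throughout the game, nature answers $\Qry(v)$ with the value of $v$ if $v$ is settled, and with $0$ otherwise. It settles $v$, before answering, as soon as the number of plays of $\Qry(v)$ exceeds $\delta c/(sq)$. This rule settles at most
\[
\frac{Tsq}{\delta c}=\frac{7sd}{3\delta^2}
\]
variables. We settle at most $sd$ others below, so the total is at most $Md$.

Nature answers all other actions with $0$, up to and including the $c$-th play of a $\Wrk$ action. If that play never occurs, then $X_{\mathsf{k}}<c$. Also, each play adds at most $1$ to $X_{\mathsf{u}}+X_{\mathsf{z}_1}+X_{\mathsf{o}}$, so one of these three charges is at most $T/3<c$, and we are done. Otherwise let $t_0$ be the time of that play, and let $\theta$ be the number of $\Chk$ plays before $t_0$.

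\emph{Case 1: $\theta\ge c/3$.} After $t_0$, nature answers $\Wrk$ with $1$, and $\Chk$ and $\Clr$ with $0$. Then $X_{\mathsf{k}}=c$. Only the actions $\Clr(O,\cdot)$ charge $\mathsf{o}$, so $X_{\mathsf{o}}\le T-c-\theta\le c$.

\emph{Case 2: $\theta<c/3$.} At time $t_0$ nature selects a pair to shield. Let $a_C$ and $b_C$ count the plays of $\Wrk(C)$ and $\Chk(C,\cdot)$ up to that time. Then
\begin{equation}\label{eq:mass}
\sum_C(a_C+b_C)=c+\theta<4c/3 .
\end{equation}
Call $C$ \emph{heavy} if $a_C+b_C>\delta^2c$. There are at most $s$ heavy clauses. Nature settles all their variables. No clause is falsified, so each heavy clause has a true literal. Choosing one from each gives an assignment $\rho$ to at most $s$ variables, which agrees with the settled values and satisfies every heavy clause.

For $h\in\mathbb{F}_2^{\,g}$ define
\[
Y(h)=\sum_{C\text{ not satisfied by }\rho}(a_C-b_C)(-1)^{h(C)} .
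\]
No clause in this sum is heavy, and the functions $h\mapsto(-1)^{h(C)}$ are orthonormal under the uniform measure. By \eqref{eq:mass}, the mean of $Y(h)^2$ is at most $\delta^2c\cdot4c/3$. Nature picks $h$ with $|Y(h)|\le2\delta c$. Let $R^{*}$ be the pair indexed by $(\rho,h)$. Up to time $t_0$, the $\Wrk$ and $\Chk$ plays have charged each ticket of $R^{*}$ at most
\begin{equation}\label{eq:half}
\tfrac12(c+\theta)+\tfrac12|Y(h)|\le\tfrac23c+\delta c .
\end{equation}

After $t_0$, nature answers $\Chk(C,R)$ with $0$ if $R=R^{*}$ and with $1$ otherwise. Neither answer charges $R^{*}$. It answers $\Wrk$ and $\Clr$ with $0$.

Over the whole game, each variable assigned by $\rho$ is answered against $\rho$ at most $\delta c/(sq)$ times. So the $\Qry$ plays charge each ticket of $R^{*}$ at most $\delta c$. Let $n$ be the number of $\Wrk$ plays after $t_0$ plus the total number of $\Clr(O,\cdot)$ plays. With \eqref{eq:half} we obtain
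\[
X_i\le\tfrac23c+2\delta c+n\qquad\text{for both }i\in R^{*}.
\]
These $n$ plays and the first $c$ plays of $\Wrk$ do not charge $Z$. Every other play charges each member of $Z$ at most $1$. Hence
\[
X_i\le T-c-n=\tfrac43c-n\qquad\text{for both }i\in Z .
\]
If $n\le c/3$, the first bound gives $X_{(2)}\le(1+2\delta)c$. If $n>c/3$, the second gives $X_{(2)}\le c$.
\end{proof}

Define the constants
\[
E_{+}=\frac{\lambda}{2+3\delta}-1,\qquad E_{-}=\frac37(1+2\delta)\lambda+1 .
\]
Since $\lambda=1/\delta$, we have $E_{+}/E_{-}\to7/6$ as $\delta\to0$. Combining the two lemmas with \eqref{eq:transfer} and letting $T\to\infty$ gives, for the model $\cH(F,d)$,
\begin{equation}\label{eq:gap}
\begin{aligned}
\depth(F)\le d&\ \Longrightarrow\ e^{*}\ge E_{+},\\
\depth(F)>Md&\ \Longrightarrow\ e^{*}\le E_{-}.
\end{aligned}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\gamma<7/6$, fix $\delta$ with $E_{+}>\gamma E_{-}$. Lemma~\ref{lem:depth} and \eqref{eq:gap} show that $\Gap(\gamma)$ is PSPACE-hard on binary models, with $E=E_{-}$.

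For membership in PSPACE, choose $n$ so that the error in Lemma~\ref{lem:rate} is below $(\gamma-1)E/4$. Since $\beta\le|\cH|$, this $n$ is polynomial in the input length. Evaluate \eqref{eq:dp} depth first, storing the likelihoods $2^{-x_i}$ as rationals. All numbers that occur have a common denominator of polynomial length. So $f_n(0)$ is computed in polynomial space, and $v_n$ separates the two cases.

Now let $\gamma>2$. By Proposition~\ref{prop:hopf}, an instance to be rejected has $\Lambda\le E$, and an instance to be accepted has $\Lambda\ge\gamma E/2>E$. The weights of a convex combination attaining $\Lambda$, rounded to polynomially many bits, therefore certify rejection.
\end{proof}

\subsection{Consequences for bounds and controllers}

\begin{corollary}\label{cor:formula}
Let $\gamma<7/6$. Unless $\mathrm{PH}=\mathrm{PSPACE}$, no max-min formula $\Phi$ satisfies $\Phi\le e^{*}\le\gamma\Phi$ on all binary models.
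\end{corollary}
\begin{proof}
Fix $\delta$ with $E_{+}>\gamma E_{-}$. The two cases of \eqref{eq:gap} give $\Phi\ge E_{+}/\gamma$ and $\Phi\le E_{-}$, and these thresholds differ by a positive constant. Restricting each $u_j$ to polynomially many bits, and evaluating $\Psi$ approximately, changes $\Phi$ by less than a third of this constant. Comparing the result with the midpoint of the thresholds is a statement with $r$ blocks of quantifiers and a polynomial-time predicate. The problem in Lemma~\ref{lem:depth} is then in PH.
\end{proof}

Upper bounds are covered by dividing them by $\gamma$. By Proposition~\ref{prop:hopf}, the corollary applies to the Abgrall bounds of \cite{mv} even after they are optimized over all convex functions.

Many proposed policies solve a max-min problem at each step and track its optimizer \cite{kth,kjh}. An oracle in PH can solve such problems to any polynomial precision. The next result shows that this is not enough.

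\begin{corollary}\label{cor:policy}
Let $\alpha>6/7$. Suppose a randomized algorithm with an oracle in PH reads $(\cH,T)$ and runs a policy in time $\operatorname{poly}(|\cH|,T)$. Suppose its error probabilities are at most $2^{-\alpha e^{*}T}$ for all binary $\cH$ with $e^{*}\ge1$ and all $T$ above a fixed polynomial in $|\cH|$. Then $\mathrm{PH}=\mathrm{PSPACE}$.
\end{corollary}
\begin{proof}
Fix $\delta$ with $E_{+}\ge1$ and $\alpha E_{+}>E_{-}+1$. Run the algorithm on $\cH(F,d)$ with a polynomial budget $T=7c/3$ that exceeds both $\log m$ and the given polynomial. Call a string of random bits \emph{bad} if some outcome sequence leads to $X_{(2)}\le(1+2\delta)c$.

If $\depth(F)>Md$, every string is bad by Lemma~\ref{lem:no}. Conversely, if every string is bad, then by \eqref{eq:charge} the $m$ error probabilities add up to at least $2^{-E_{-}T}$. One of them then exceeds $2^{-\alpha E_{+}T}$, which is impossible when $\depth(F)\le d$. The statement that every string is bad lies in PH, and it separates the two cases of Lemma~\ref{lem:depth}.
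\end{proof}

The obstacle here is purely computational. By \eqref{eq:sandwich} and Lemma~\ref{lem:rate}, an unrestricted controller meets the guarantee in Corollary~\ref{cor:policy} for every $\alpha<1$.

For the bounds \eqref{eq:rgo}, our construction gives a gap that needs no complexity assumption.

\begin{theorem}\label{thm:stages}
For every $\gamma<7/6$ there are $\kappa>0$ and arbitrarily large binary models $\cH$ such that $R^{go}_B>\gamma e^{*}$ for all $B\le|\cH|^{\kappa}$.
\end{theorem}
\begin{proof}
Fix $\delta$ with $E_{+}>\gamma E_{-}$. Let $F$ state that $2^r+1$ strings of $r$ bits are distinct. This is an unsatisfiable CNF of width $2r$. An adversary that gives each newly queried string an unused value survives $2^r$ questions. Put $d=\lfloor2^r/M\rfloor$ and take $r$ large. Then $\depth(F)>Md$, so $e^{*}\le E_{-}$ for $\cH=\cH(F,d)$. Since $|\cH|=2^{O(r)}$, it suffices to show that $R^{go}_B\ge E_{+}$ for all $B\le d/(2r)$.

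Let $T$ be a large multiple of $B$, and let $c$ be the largest integer allowed by Lemma~\ref{lem:yes}. The maximizer in \eqref{eq:rgo} simulates the charge game, with $T/B$ plays per stage. In stage $l$ it answers the $j$-th play of action $a$ with
\[
\lfloor jQ_{l,a}(1)\rfloor-\lfloor(j-1)Q_{l,a}(1)\rfloor ,
\]
and it takes $w_l$ to be the frequencies of the simulated actions.

The simulated controller follows the proof of Lemma~\ref{lem:yes}, with one change to Step 1. Give each variable $v$ a most likely outcome of $\Qry(v)$ under $Q_1$. This assignment falsifies some clause $C$. The controller plays $\Qry(v)$ exactly $2\lceil c/q\rceil$ times for each variable $v$ of $C$. This takes at most $2\delta c/B+4r$ plays, which fit in the first stage when $T$ is large. The chosen outcome occurs at least half the time, so every ticket whose $\rho$ satisfies $C$ dies. Steps 2 and 3 then give $X_{(2)}\ge c$.

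In each stage, the count of each outcome of each action is within one of its expectation under $Q_l$. By \eqref{eq:charge},
\[
D(Q\|P^i_a)\ge\lambda\sum_yQ(y)c^y_{a,i}-1 .
\]
So the vector in \eqref{eq:rgo} satisfies $x_i\ge\lambda X_i/T-1-O(1/T)$, uniformly in $Q_1,\dots,Q_B$. Letting $T\to\infty$ gives $R^{go}_B\ge E_{+}$.
\end{proof}

\section{Conclusion}
One application of the Hopf formula determines the optimal ASHT exponent within a factor of two. We showed that determining it within a factor below $7/6$ is PSPACE-complete. Unless the polynomial hierarchy collapses, no bounded number of maxima and minima can replace the PDE \eqref{eq:pde} to that accuracy, and polynomial-time controllers that rely on such optimizations lose a constant fraction of the exponent.

We do not know where between $7/6$ and $2$ the complexity changes. Our hard models have many hypotheses and some exponentially small probabilities, so the theorems do not address a fixed number of hypotheses or Gaussian observations.

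\end{document}
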